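# Selection of the Eigenvalue Density in Degenerate Multi Trace Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which eigenvalue density a polynomial double trace matrix model takes when its planar energy has many minimizers. If the single trace potential has more than twice the degree of the others, the density concentrates on the minimizers of largest entropy for $\beta<2$, and on those of smallest entropy for $\beta>2$. We then construct a class of attractive one-cut models whose minimizers fill a convex body. In this class the limiting density at $\beta=2$ is random, with a law given by the genus one free energy. For explicit even models in the class, the variance of $\mathrm{tr}\,M^2$ grows like $N$, $N^2$ and $N^{1/2}$ for $\beta=1,2,4$.

## 1 Introduction

The eigenvalues of a large random matrix fluctuate very little. In a regular one-cut ensemble with a single trace potential, the variance of $\mathrm{tr}f(M)$ has a finite limit which depends on the potential only through the end points [1, 2, 3]. The limit is proportional to $1/\lambda$, where $\lambda=\beta/2$ equals $1/2,1,2$ in the orthogonal, unitary and symplectic classes. This is why a magnetic field halves the variance of a conductance [4].

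Invariance also permits products of traces [5]. We consider the eigenvalue weight

$$\prod_{i<j}|x_i-x_j|^{2\lambda}\exp\Big(-\lambda N\,\mathrm{tr}V-\frac\lambda2\sum_{\alpha,\gamma=1}^K\omega_{\alpha\gamma}\,\mathrm{tr}W_\alpha\,\mathrm{tr}W_\gamma\Big),\qquad \mathrm{tr}f=\sum_if(x_i).\tag{1}$$

Throughout, $\lambda>0$, $\omega$ is real symmetric, and $V,W_\alpha$ are real polynomials. We assume that $V$ has even degree and positive leading coefficient, and that $\deg V>2\deg W_\alpha$. The factor $\lambda$ in the exponent makes the planar problem the same for all classes.

Iso and Kavalov [6] found that the double trace term adds a finite rank correction to the universal correlator. Their formula contains the inverse of a $K\times K$ matrix $\Omega$, and they assume $\det\Omega\neq0$. The rigorous large $N$ expansion of Borot, Guionnet and Kozlowski [7] likewise assumes a unique minimizer and local strict convexity.

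We shall see that $\Omega$ can vanish along a whole continuum of minimizing densities. Which of them does the matrix choose, and what becomes of the factor of two? The closest precedent known to us is the unitary model $\exp|\mathrm{tr}\,U|^2$ at its Hagedorn point [8, 9]. There the flat direction receives no perturbative correction, and only $\beta=2$ is considered.

In this paper we show that the symmetry class makes the choice. For every model (1) with $\lambda\ne1$, the entropy selects among the minimizers, in opposite senses for $\lambda<1$ and $\lambda>1$ (Theorem 1). For a class of attractive one-cut models with $\Omega=0$ and a steep potential, we find the limiting law of the density at $\lambda=1$ (Theorem 2). In the same class we find the fluctuations for $\lambda<1$ when the entropy has an interior maximum (Theorem 3). We find them for $\lambda>1$ when the model is even, $K=1$, and the selected density has just one interior zero, a double one at the origin (Theorem 4). The models of Appendix C satisfy all these hypotheses, and for them we obtain:

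| class | limiting density | order of $\mathrm{Var}\,\mathrm{tr}M^2$ |
|---|---|---|
| orthogonal | largest entropy | $N$ |
| unitary | random | $N^2$ |
| symplectic | smallest entropy, approached with a gap of order $N^{-1/4}$ | $N^{1/2}$ |

The lifting of a degeneracy by fluctuations is known as order by disorder [10]. The two terms responsible for it here are known for a fixed regular potential. They are Dyson's entropy term [11], proved in [12, 13], and the genus one free energy [14, 15]. The difficulty is that the continuum of minimizers ends at critical densities, where those expansions do not apply, and for $\lambda>1$ the system is driven to exactly those points.

Section 2 gives single trace estimates which hold uniformly through critical points. Section 3 proves the selection rule, and section 4 treats the degenerate models. Appendices A and B contain two technical proofs, and Appendix C gives the example.

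## 2 Single Trace Matrix Model

Let $U$ be a real polynomial of even degree with positive leading coefficient. We write $Z_N[U]$, $\mathbf P_U$ and $\langle\cdot\rangle_U$ for the partition function, law and expectation of (1) with $V=U$, $\omega=0$. Put

$$\mathcal E(\mu)=-\iint\log|x-x'|\,d\mu\,d\mu,\qquad F[U]=\min_\mu\{\mathcal E(\mu)+\mu(U)\},$$

where $\mu$ runs over probability measures.

We use the following standard facts [16]. The minimizer $\mu_U$ is unique, and the variation of $F$ is $\mu_U(\delta U)$. It is characterized by the property that

$$\zeta_U(x)=U(x)-2\int\log|x-x'|\,d\mu_U(x')-\text{const}$$

is nonnegative and vanishes on the support. If $G(z)=\int d\mu_U(x)/(z-x)$ and $y=U'-2G$, then $Q=y^2$ is a polynomial, and the density is $\rho=\frac1{2\pi}\sqrt{\max(-Q,0)}$. At fixed degree the support is locally bounded and $Q$ is continuous in $U$. Hence the entropy $S(\mu_U)=-\int\rho\log\rho$ is continuous in $U$.

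Define

$$\nu=\sum_i\delta_{x_i}-N\mu_U,\qquad \|\nu\|=\sup_x|\nu((-\infty,x])|,$$

$$R_N[U]=\log Z_N[U]+\lambda N^2F[U]-\log\frac{(2\pi)^{\lambda N}\Gamma(1+\lambda N)}{\Gamma(1+\lambda)^N}.$$

**Proposition 1.** *Fix $\lambda>0$. Uniformly for $U$ in a compact set of such polynomials of a fixed degree,*

$$R_N[U]=(1-\lambda)NS(\mu_U)+O(\log^{12}N),\tag{2}$$

$$\big\langle\exp\big(\tfrac12\lambda N\,\mathrm{tr}\,\zeta_U\big)\big\rangle_U\le\exp(C\log^{12}N),\tag{3}$$

$$\mathbf P_U(\|\nu\|>s)\le\exp(C\log^{12}N-cs^2/\log^4N).\tag{4}$$

No regularity of $\mu_U$ is assumed. Sharper bounds are known in regular cases [12, 17]. The proof is in Appendix A.

We write $\tilde O(\cdot)$ for a bound up to a power of $\log N$. By (3) and (4), every moment of $\|\nu\|$ is $\tilde O(1)$, and so is every moment of $\nu(f)$ for a polynomial $f$.

We also need the loop equation [3]. For smooth $\psi$, bounded with bounded derivative, put

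$$\Xi\psi(x)=2\int\frac{\psi(x)-\psi(x')}{x-x'}d\mu_U(x')-U'(x)\psi(x),\qquad A(\psi)=\iint\frac{\psi(x)-\psi(x')}{x-x'}d\nu\,d\nu .$$

For a smooth bounded observable $O$ with bounded gradient, integration by parts gives

$$\Big\langle\big[\lambda N\nu(\Xi\psi)+\lambda A(\psi)+(1-\lambda)\mathrm{tr}\,\psi'\big]O+\sum_i\psi(x_i)\partial_iO\Big\rangle_U=0 .\tag{5}$$

Along a family with $\partial_tU=-W$ we have $\partial_tR_N=\lambda N\langle\nu(W)\rangle$. Thus, if $\Xi\psi=W+$const,

$$\partial_tR_N=-(1-\lambda)N\mu_U(\psi')-\big\langle\lambda A(\psi)+(1-\lambda)\nu(\psi')\big\rangle_U .\tag{6}$$

Let $f_z(x)=1/(z-x)$, and let $\oint$ include the factor $1/2\pi i$. The function $\Xi f_z(x)+y(z)/(z-x)$ is a polynomial in $z$. Hence for analytic $\psi$

$$\Xi\psi(x)=-\oint\frac{\psi(z)y(z)}{z-x}\,dz,\tag{7}$$

on a contour enclosing $x$ and the support but no singularity of $\psi$.

Finally, let $\psi$ be rational and vanish at infinity, and let $\Gamma\subset\mathbb C\setminus\mathbb R$ encircle its poles. Then

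$$\nu(\psi)=-\oint_\Gamma\psi(z)\nu(f_z)dz,\qquad A(\psi)=-\oint_\Gamma\psi(z)\nu(f_z)^2dz,\qquad|\nu(f_z)|\le\frac{\pi\|\nu\|}{|\mathrm{Im}\,z|}.\tag{8}$$

In particular the last term of (6) is $\tilde O(1)$ when $\psi$ ranges over a compact family of such functions without real poles.

## 3 Multi Trace Matrix Model

The planar energy of (1) is

$$\mathcal I(\mu)=\mathcal E(\mu)+\mu(V)+\tfrac12\sum\omega_{\alpha\gamma}\mu(W_\alpha)\mu(W_\gamma).$$

Let $\mathcal M$ be its set of minimizers, and let $L_N=N^{-1}\sum\delta_{x_i}$.

**Theorem 1.** *Let $\lambda\neq1$, and let $\mathcal M_\lambda\subset\mathcal M$ be the set on which $(1-\lambda)S$ is largest. Every weak neighbourhood of $\mathcal M_\lambda$ contains $L_N$ with probability $1-O(e^{-cN})$, for some $c>0$.*

*Proof.* Diagonalizing $\omega$, write the double trace sum as $|\mathrm{tr}W^+|^2-|\mathrm{tr}W^-|^2$, with vectors of polynomials $W^\pm$. As in [6, 9, 18], we introduce an auxiliary variable:

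$$e^{\lambda|\mathrm{tr}W^-|^2/2}\propto\int e^{-\lambda N^2|t|^2/2+\lambda Nt\cdot\mathrm{tr}W^-}dt .$$

This defines a joint law of $t$ and the eigenvalues. Let $\pi_N$ be the density of $t$.

Since $t\cdot W^-\le|t|^2/4+|W^-|^2$ and $V-|W^-|^2$ is confining, $\pi_N(t)\le e^{N^2(C-\lambda|t|^2/4)}$. The same bound holds with polynomial observables inserted. Here and below we may therefore restrict $t$ to a large ball.

Let $s_t$ maximize the strictly concave function $F[V-t\cdot W^-+s\cdot W^+]-|s|^2/2$. Put

$$U_t=V-t\cdot W^-+s_t\cdot W^+,\qquad\mu_t=\mu_{U_t}.$$

Then $s_t=\mu_t(W^+)$ is continuous in $t$, and

$$\Phi(t):=\tfrac12|t|^2-\tfrac12|s_t|^2+F[U_t]=\min_\mu\big\{\mathcal I(\mu)+\tfrac12|t-\mu(W^-)|^2\big\},\tag{9}$$

with unique minimizer $\mu_t$. So $\Phi$ is locally Lipschitz and $\mathcal M=\{\mu_t:\Phi(t)=\min\Phi\}$.

Given $t$, the eigenvalues have the law $\mathbf P_{U_t}$ reweighted by $e^{-\lambda|\nu(W^+)|^2/2}$. This factor is at most one, and by Jensen's inequality its mean is at least $e^{-\tilde O(1)}$. Writing $S(t)=S(\mu_t)$, we get from (2)

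$$\log\pi_N(t)=\text{const}_N-\lambda N^2\Phi(t)+(1-\lambda)NS(t)+\tilde O(1).\tag{10}$$

Call $t$ optimal if it minimizes $\Phi$ and $\mu_t\in\mathcal M_\lambda$. Outside a neighbourhood of the optimal set, compactness gives $c>0$ such that either $\Phi\ge\min\Phi+c$, or $(1-\lambda)S$ is below its optimal value by $c$. Comparison with a ball of radius $N^{-2}$ around an optimal point shows that this region has probability $O(e^{-cN})$. Finally, (4) with $s=\varepsilon N$ shows that $L_N$ is close to $\mu_t$. ∎

## 4 Degenerate Multi Trace Matrix Model

We now take $\omega=-1$, so that $U_t=V-t\cdot W$. With $R_N(t)=R_N[U_t]$, the ensemble is exactly the mixture

$$\int\mathbf P_{U_t}\,\pi_N(t)\,dt,\qquad\pi_N(t)\propto e^{-\lambda N^2\Phi(t)+R_N(t)}.\tag{11}$$

Let $\sigma=\frac1{2\pi}\sqrt{4-x^2}\,dx$. For a polynomial $g$, let $U[g]$ be a primitive of the polynomial part of $g(z)\sqrt{z^2-4}$. The Stieltjes transform of $g\sigma$ is $\frac12(U[g]'-g\sqrt{z^2-4})$. Hence

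$$\zeta[g]=U[g]-2\int\log|\cdot-x|\,g\,d\sigma-\text{const}$$

vanishes on $[-2,2]$. Outside, it is the integral of $g\,|x^2-4|^{1/2}$ over the interval joining the point to the nearer edge.

Choose polynomials $h$ and $p=(p_1,\dots,p_K)$ with

$$\sigma(h)=1,\qquad\sigma(p)=0,\qquad\mathcal E(t\cdot p\,\sigma)=\tfrac12|t|^2 .$$

The last condition is only a choice of basis. Put $h_t=h+t\cdot p$ and

$$V=U[h],\qquad W=-U[p],$$

with the additive constant in $W$ fixed by $\sigma(hW)=0$. Then $\sigma(h_tW)=t$, so $h_t\sigma$ solves the saddle point equation for every $t$. In the notation of [6], $\Omega=0$.

Let $w=\max_{[-2,2]}|W|$. We call the model a **valley model** if some $h_t$ is positive on $[-2,2]$, and

$$\deg h>2\deg p+2,\qquad h>\big(w+|\zeta[p]|\big)|p|\quad\text{on }|x|\ge2 .\tag{12}$$

Every $p$ as above occurs in such a model. Indeed, let $C_m=\sigma(x^{2m})$. Since $4^m/C_m\to\infty$, the choice $h=\frac12(1+x^{2m}/C_m)$ works for large $m$.

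Define

$$\delta(t)=\min_{[-2,2]}h_t,\qquad\mathcal C=\{t:\delta(t)\ge0\}.$$

The function $\delta$ is concave and Lipschitz, and $\mathcal C$ is a convex body in the ball $|t|\le w$. For $|t|\le w$, (12) gives $h_t\ge c>0$ on $|x|\ge2$. Thus $\mu_t=h_t\sigma$ for $t\in\mathcal C$.

**Lemma 1.** *In a valley model $\mathcal M=\{h_t\sigma:t\in\mathcal C\}$. The function $\Phi$ is minimal exactly on $\mathcal C$, and $\Phi(t)-\min\Phi\ge c\,\delta(t)^4$ for bounded $t\notin\mathcal C$.*

*Proof.* The function $\tilde W=W+\zeta[p]$ extends harmonically off $[-2,2]$, including at infinity. So $|\tilde W|\le w$. Given $\mu$ with $\mathcal I(\mu)<\infty$, put $\tau=\mu(\tilde W)$, and expand around the signed measure $h_\tau\sigma$:

$$\mathcal I(\mu)=\mathcal I(h_\tau\sigma)+\mathcal E(\mu-h_\tau\sigma)+\mu(\zeta[h_\tau])-\tfrac12|\mu(\zeta[p])|^2 .$$

The first term is a constant $\mathcal I_0$, because every $h_\tau\sigma$ is stationary.

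By compactness and the degree condition, (12) remains true with $w+\varepsilon$ in place of $w$, for some $\varepsilon>0$. Integrating from the edge gives $\zeta[h_\tau]\ge\varepsilon|\zeta[p]|+\frac12|\zeta[p]|^2$. By Jensen's inequality,

$$\mathcal I(\mu)-\mathcal I_0\ge\mathcal E(\mu-h_\tau\sigma)+\varepsilon|\mu(W)-\tau| .\tag{13}$$

Since $\mathcal E$ is positive definite on measures of mass zero, this identifies $\mathcal M$.

Suppose $\delta(\tau)=-d<0$. Then $h_\tau\le-d/2$ on an interval of length $cd$ at distance at least $c$ from $\pm2$. The tent function $f$ of height one on this interval satisfies $(\mu-h_\tau\sigma)(f)\ge cd^2$. Its $H^{1/2}$ seminorm does not depend on $d$, so $\mathcal E(\mu-h_\tau\sigma)\ge cd^4$.

Now insert (13) in (9). For $t\notin\mathcal C$, one of $-\delta(\tau)$, $|\tau-\mu(W)|$ and $|\mu(W)-t|$ is at least $c|\delta(t)|$. This gives the bound. ∎

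To use (6), choose the polynomials $q$ so that $q\sqrt{z^2-4}$ has polynomial part $-W+$const. For $t$ in the interior of $\mathcal C$ we have $y=h_t\sqrt{z^2-4}$, and (7) gives

$$\Xi\psi=W+\text{const},\qquad\psi=q/h_t.\tag{14}$$

The difference $(q\sqrt{z^2-4})'-p\sqrt{z^2-4}$ is $O(z^{-2})$ and is a polynomial divided by $\sqrt{z^2-4}$. It therefore vanishes, which implies

$$q(\pm2)=0,\qquad q'(\pm2)=\tfrac23\,p(\pm2).\tag{15}$$

We begin with the unitary class, where the entropy term is absent.

**Theorem 2.** *In a valley model with $\lambda=1$, $\pi_N$ converges in total variation to the probability density*

$$\pi_\infty(t)\propto\big(h_t(2)\,h_t(-2)\big)^{-1/24}\,\mathbf 1_{\mathcal C}(t).$$

*Hence $L_N$ converges in law to $h_t\sigma$ with $t\sim\pi_\infty$. For every polynomial $f$,*

$$N^{-2}\,\mathrm{Var}\,\mathrm{tr}f\to\mathrm{Var}_{\pi_\infty}\big(t\cdot\sigma(fp)\big).$$

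*With $F_2$ the Tracy–Widom distribution function,*

$$\mathbf P\big(N^{2/3}(x_{\max}-2)\le s\big)\to\int F_2\big(h_t(2)^{2/3}s\big)\,\pi_\infty(t)\,dt .$$

*Proof.* We first show that

$$R_N(t)\le0\quad\text{for all }t.\tag{16}$$

Let $\mu^\circ$ be the image of $\mu_t$ on the circle, as in Appendix A, and put $f(\theta)=-2N\int\log|e^{i\theta}-e^{i\theta'}|\,d\mu^\circ(\theta')$. Dropping $\zeta\ge0$ in (A.1) gives

$$e^{R_N}\le\big\langle e^{\sum f(\theta_i)}\big\rangle_{\rm CUE}\;e^{-\sum_{k\ge1}k|\hat f_k|^2}.$$

Here $\hat f_0=0$. For a real $f\in H^{1/2}$ of mean zero, the Toeplitz determinants of $e^f$ increase with their size to $\exp\sum_{k\ge1} k|\hat f_k|^2$ [19, Chapters 2 and 6]. This proves (16).

At a fixed interior point $t_0$ of $\mathcal C$ the potential is one-cut regular, and [15, Theorem 1.1] gives

$$R_N(t_0)=-\tfrac1{12}\log N+O(1).\tag{17}$$

So (16) loses only a factor $N^{1/12}$, and it will suffice to compute $R_N$ where $\delta=\delta(t)\ge N^{-1/10}$.

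Let $\Gamma$ bound $\{|z|<r,\ |\mathrm{Im}z|>c\delta\}$, and let $\Gamma'$ bound $\{|z|<r+1,\ |\mathrm{Im}z|>c\delta/2\}$. For large $r$ and small $c$, both contours encircle all zeros of $h_t$, and $|h_t|\ge c'\delta$ on them.

For $z\in\Gamma$ put $\psi^z=-f_z/(h_t\sqrt{z^2-4})$. By (7), $\Xi\psi^z=f_z+$const. Equation (5) with $O=\nu(f_z)$ reads

$$\langle\nu(f_z)^2\rangle=-\mu_t(\psi^zf_z')-N^{-1}\big\langle A(\psi^z)\nu(f_z)+\nu(\psi^zf_z')\big\rangle .$$

The first term is $\sigma(f_z^3)/\sqrt{z^2-4}=(z^2-4)^{-2}$. On $\Gamma'$ we have $|\psi^z|\le C\delta^{-5/2}$, so by (8) the second term is $\tilde O(N^{-1}\delta^{-11/2})$. Now (6), (8) and (14) give

$$\nabla R_N=\oint_\Gamma\frac{q(z)\,dz}{h_t(z)(z^2-4)^2}+\tilde O(N^{-1}\delta^{-13/2})=-\frac1{24}\Big(\frac{p(2)}{h_t(2)}+\frac{p(-2)}{h_t(-2)}\Big)+o(1).$$

In the last step we took the residues at $\pm2$ using (15). Integrating along segments from $t_0$, we find, uniformly on $\{\delta\ge N^{-1/10}\}$,

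$$R_N(t)=\text{const}_N-\tfrac1{24}\log\big(h_t(2)h_t(-2)\big)+o(1).$$

By (17), the integral of $e^{R_N}$ over this set is of order $N^{-1/12}$. By concavity of $\delta$, the layer $|\delta|\le N^{-1/10}$ has volume $O(N^{-1/10})$, so it is negligible by (16). The remaining region is exponentially small by (16) and Lemma 1. This proves the convergence of $\pi_N$.

The statements on $L_N$ and $\mathrm{tr}f$ follow from $\mathrm{tr}f=N\mu_t(f)+\nu(f)$ and Proposition 1. For fixed interior $t$, the variable $(Nh_t(2))^{2/3}(x_{\max}-2)$ converges in law to $F_2$ under $\mathbf P_{U_t}$ [20]. Dominated convergence gives the last statement. ∎

The entropy is strictly concave on $\mathcal C$. For $\lambda<1$, Theorem 1 therefore selects a single density.

**Theorem 3.** *In a valley model with $\lambda<1$, suppose that the maximizer $t_*$ of $S$ on $\mathcal C$ is interior. Put $\Lambda_{\alpha\gamma}=\sigma(p_\alpha p_\gamma/h_{t_*})$. For every polynomial $f$, the variable $N^{-1/2}(\mathrm{tr}f-\langle\mathrm{tr}f\rangle)$ converges, in law and in moments, to a centered Gaussian of variance*

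$$\frac1{1-\lambda}\ \sigma(fp)\cdot\Lambda^{-1}\sigma(fp).$$

*Proof.* By the proof of Theorem 1 we may restrict $t$ to a small ball around $t_*$, where $\Phi$ is constant. There (6) and (14) give $\nabla R_N=-(1-\lambda)N\mu_t(\psi')+\tilde O(1)$. Integrating, dividing by $N$ and comparing with (2), we obtain

$$\nabla S(t)=-\mu_t(\psi').\tag{18}$$

The same argument gives (18) at every interior point of $\mathcal C$.

The Hessian of $S$ at $t_*$ is $-\Lambda$. For $t=t_*+uN^{-1/2}$,

$$\log\frac{\pi_N(t)}{\pi_N(t_*)}=(1-\lambda)N\big(S(t)-S(t_*)\big)+\tilde O(|u|N^{-1/2}).$$

This tends to $-\frac12(1-\lambda)\,u\cdot\Lambda u$ and is at most $C-c|u|^2$. So $u$ has a Gaussian limit, with convergence of moments. It remains to note that $\mathrm{tr}f=N\mu_{t_*}(f)+\sqrt N\,u\cdot\sigma(fp)+\nu(f)$. ∎

For $\lambda>1$, strict concavity forces the selected points to be extreme points of $\mathcal C$. Every selected density then vanishes somewhere in $(-2,2)$.

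To find the fluctuations we assume:

**(E)** $K=1$, $h$ and $p$ are even, $p(0)>0$, and $h>0$ on $\mathbb R\setminus\{0\}$, with $h=h_2x^2+O(x^4)$, $h_2>0$. Thus $\mathcal C=[0,t_+]$. We also require $S(0)<S(t_+)$.

Let $\rho_0$ be the density of $h\sigma$, and put

$$s_0=S'(0+)=-\sigma(p\log\rho_0),\qquad\kappa=p(0)^3/h_2 .$$

Concavity gives $s_0>0$. The next lemma, proved in Appendix B, describes the region just outside $\mathcal C$. The cubic growth of $\Phi$ in it is the usual third order transition at the opening of a gap [21].

**Lemma 2.** *In a valley model satisfying (E), let $\lambda>1$ and $t=-d$ with $d>0$ small.*

1. *The support of $\mu_t$ is $\{a\le x^2\le b\}$, with $a=2p(0)d/h_2+O(d^2)$. Near the origin $\rho\asymp|x|\sqrt{x^2-a}$ on the support, and $\zeta\asymp(a-x^2)^{3/2}$ in the gap.*
2. *For polynomial $f$, $\mu_t(f)$ continues analytically to $t=0$, with derivative $\sigma(fp)$ there. The function $\Phi$ also continues analytically, and $\Phi'(t)=-\kappa t^2+O(t^3)$.*
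3. *$S'(t)=s_0+O(d^{1/2})$ and $S''(t)=O(d^{-1/2})$.*
4. *$R_N'(t)=(1-\lambda)NS'(t)+\tilde O(1/d)$, uniformly for $d\ge N^{-3/5}$.*

**Theorem 4.** *In a valley model satisfying (E), let $\lambda>1$. For every polynomial $f$, the variable $N^{-1/4}(\mathrm{tr}f-\langle\mathrm{tr}f\rangle)$ converges, in law and in moments, to a centered Gaussian of variance*

$$\frac{\sigma(fp)^2}{2\sqrt{\lambda(\lambda-1)\kappa s_0}} .$$

*Moreover, in probability,*

$$N^{1/4}\min_i|x_i|\to\Big(\frac{4(\lambda-1)s_0}{\lambda h_2\,p(0)}\Big)^{1/4}.$$

*Proof.* By the proof of Theorem 1 we may restrict $t$ to a small neighbourhood of $0$. Put

$$\Psi(d)=-\lambda N^2\big(\Phi(-d)-\Phi(0)\big)+(1-\lambda)N\big(S(-d)-S(0)\big).$$

By (10), $\log\pi_N(-d)=\text{const}_N+\Psi(d)+\tilde O(1)$. For $d\le0$ we have $\Psi\le0$. For $d>0$, Lemma 2 gives

$$\Psi'=-\lambda\kappa N^2d^2(1+O(d))+(\lambda-1)Ns_0(1+O(d^{1/2})),$$

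$$\Psi''=-2\lambda\kappa N^2d\,(1+O(d))+O(Nd^{-1/2}).$$

Hence $\Psi$ has its maximum at a point

$$d_N\sim d_*N^{-1/2},\qquad d_*=\sqrt{(\lambda-1)s_0/(\lambda\kappa)} .$$

Outside $[d_N/2,2d_N]$, $\Psi$ is below its maximum by at least $c\sqrt N$, so that region is negligible.

Inside this interval put $d=d_N+uN^{-3/4}$. Part 4 of the lemma gives

$$\log\frac{\pi_N(-d)}{\pi_N(-d_N)}=\Psi(d)-\Psi(d_N)+\tilde O(|u|N^{-1/4}).$$

This tends to $-\lambda\kappa d_*u^2$ and is at most $C-cu^2$. So $u$ converges, with its moments, to a Gaussian of variance $1/(2\lambda\kappa d_*)$. By part 2,

$$\mathrm{tr}f=N\mu_{-d_N}(f)-N^{1/4}u\,\big(\sigma(fp)+o(1)\big)+\nu(f),$$

which proves the first claim.

For the second, $a\sim2p(0)d_*N^{-1/2}/h_2$ in probability, so $Na^{3/2}\asymp N^{1/4}$. By part 1 and (3), with probability tending to one no eigenvalue has $|x|<(1-\varepsilon)\sqrt a$. By part 1 and (4), with probability tending to one some eigenvalue lies in $[\sqrt a,(1+\varepsilon)\sqrt a]$. ∎

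## 5 Discussion

When $\Omega$ is invertible, the double trace term changes the correlator by a bounded amount, and the orthogonal and unitary variances have the same order [6]. In a valley model the symmetry class determines the density itself. In the example of Appendix C, passing from the orthogonal to the unitary class multiplies $\mathrm{Var}\,\mathrm{tr}M^2$ by a factor of order $N$ instead of halving it.

In the unitary class no single effective potential describes the model. When $p(2)\ne0$, even the scale of the Tracy–Widom law is random, although the edge stays at $2$.

In the symplectic class the entropy pushes the system slightly beyond the end of the valley. The gain of order $Nd$ balances the cost of order $N^2d^3$. This produces both the gap and the exponent $1/2$ of the variance.

Valley models are finely tuned, as any model with $\det\Omega=0$ is. We have not found the law at $\lambda=1$ for a general set $\mathcal M$. Nor have we found the fluctuations for $\lambda>1$ without (E), where eigenvalues can pass from one side of the gap to the other.

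## Appendix A

We prove Proposition 1 by a change of variables to the circular ensemble. Changes of variables between regular $\beta$-ensembles were introduced in [22]. Here the map is allowed to degenerate at finitely many points.

**Change of variables.** Let $H=-\iint_{x\ne x'}\log|x-x'|\,d\nu\,d\nu$. Then

$$-\sum_{i\ne j}\log|x_i-x_j|+N\,\mathrm{tr}U=N^2F[U]+H+N\,\mathrm{tr}\,\zeta_U .$$

Put $x=\tan(\theta/2)$ and $\dot x=dx/d\theta$, and let $\mu^\circ=\rho^\circ d\theta$ be the image of $\mu_U$. Define $H^\circ$ like $H$, with $\mu^\circ$ and the chordal distance. Since $|x_1-x_2|=|e^{i\theta_1}-e^{i\theta_2}|\sqrt{\dot x_1\dot x_2}$ and $\nu$ has mass zero, $H=H^\circ+\sum\log\dot x(\theta_i)$. Therefore

$$Z_N[U]e^{\lambda N^2F[U]}=\int e^{-\lambda H^\circ-\lambda N\,\mathrm{tr}\,\zeta_U}\prod_i\dot x(\theta_i)^{1-\lambda}d\theta_i .\tag{A.1}$$

Let $\tilde\rho$ be the convolution of $\rho^\circ$ with the Poisson kernel $P$ of radius $1-\eta$, where $\eta=N^{-6}$. As $\rho^\circ$ is uniformly Hölder of exponent $1/2$, $\|\tilde\rho-\rho^\circ\|_\infty=O(N^{-3})$. Replacing $\rho^\circ$ by $\tilde\rho$ changes $H^\circ$ by $O(1/N)$.

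Put $\theta=T(u)$, where $T$ is an increasing circle map carrying $du/2\pi$ to $\tilde\rho\,d\theta$. Let $n$ be the primitive of $\sum\delta_{u_i}-N\,du/2\pi$ with mean zero. Then $\|\nu\|\le2\|n\|_\infty+1$ for large $N$.

Choose a smooth periodic $f$, equal to $\log\dot x$ when $|x|$ is below a large constant, such that $|1-\lambda||\log\dot x-f|\le\lambda\zeta_U/2$. Define

$$k(u,v)=\log\Big|\frac{e^{iT(u)}-e^{iT(v)}}{e^{iu}-e^{iv}}\Big|,\qquad\mathcal K(n)=\iint k_{uv}\,n(u)n(v)\,du\,dv,$$

$$\mathcal L(n)=-\int(\log T'+f\circ T)'\,n\,du .$$

The diagonal value $k(u,u)=\log T'(u)$ and the Jacobian together give $\prod T'(u_i)^{1-\lambda}$. The mean of $\log T'+f\circ T$ is $S(\mu_U)-\log2\pi+O(N^{-2})$.

Let $\mathbf P_\circ$ be the circular ensemble, with density proportional to $\prod_{i<j}|e^{iu_i}-e^{iu_j}|^{2\lambda}$. Its partition function is $(2\pi)^N\Gamma(1+\lambda N)/\Gamma(1+\lambda)^N$. Thus

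$$e^{R_N-(1-\lambda)NS}\,d\mathbf P_U=e^{Y+Y'+O(1/N)}\,d\mathbf P_\circ,\qquad Y=\lambda\mathcal K(n)+(1-\lambda)\mathcal L(n).\tag{A.2}$$

Here $Y'\le-\frac12\lambda N\,\mathrm{tr}\,\zeta_U$, and $Y'=0$ if all $x_i$ lie in the support.

**The map $T$.** Mark on the circle the images of the real parts of the zeros of $Q$. Let $d(\theta)$ be the distance to these points, and put $\ell=\eta+d$. Between marked points $\rho$ is zero or $|Q|^{1/2}/2\pi$, so $|\partial^m\rho^\circ|\le C\rho^\circ d^{-m}$. It follows that

$$|\partial^m\tilde\rho|\le C\tilde\rho\,\ell^{-m},\qquad m\le4 .$$

To see this when $d(\theta)>\eta$, split $\rho^\circ$ with a smooth cutoff equal to one within $d/4$ of $\theta$ and zero beyond $d/2$. In the near part differentiate the density. In the far part use $|P^{(m)}(\xi)|\le CP(\xi)(\eta+|\xi|)^{-m}$. When $d\le\eta$ the latter bound suffices.

Cut the circle into $J\asymp\log N$ arcs, on each of which $\int d\theta/\ell\in[\frac1{20},\frac1{10}]$. Let $I_1,\dots,I_J$ be their preimages under $T$. On each arc $\ell$ and $\tilde\rho$ vary by bounded factors. Hence neighbouring arcs have comparable lengths in both variables, $|I_j|\ge e^{-CJ}$, and

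$$|\partial^m\log T'|\le C|I_j|^{-m}\quad\text{on }I_j,\qquad1\le m\le4 .$$

In particular $|\mathcal L(n)|\le CJ\|n\|_\infty$. We claim that on $I_i\times I_j$

$$|\partial_u^l\partial_v^mk_{uv}|\le C|I_i|^{-1-l}|I_j|^{-1-m},\qquad l,m\in\{0,1\}.\tag{A.3}$$

Non-neighbouring arcs are separated, in both variables, by a constant times the longer one. So the numerator and denominator of $k$ satisfy (A.3) separately. For equal or neighbouring arcs, (A.3) follows from

$$k=\log\int_0^1T'(v+s(u-v))\,ds+\vartheta(Tu-Tv)-\vartheta(u-v),\qquad\vartheta(\xi)=\log\frac{\sin(\xi/2)}{\xi/2}.$$

Let $n_j(s)$ be $|I_j|^{-1}$ times the integral of $n$ over the first fraction $s$ of $I_j$. Put

$$B(n)=C_1J\sum_j\Big(n_j(1)^2+\int_0^1n_j(s)^2ds\Big).$$

Integrate by parts once in each variable on each rectangle. For large $C_1$, (A.3) gives

$$|\mathcal K(n,n')|\le\sqrt{B(n)B(n')},\qquad B(n)\le CJ^2\|n\|_\infty^2 .\tag{A.4}$$

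Let $D(n)$ be the logarithmic energy of $dn$ on the circle. It is a constant multiple of $\iint|n(u)-n(v)|^2|e^{iu}-e^{iv}|^{-2}du\,dv$. For $n\in H^{1/2}$ we have $D(n)-\mathcal K(n)=D(n\circ T^{-1})$.

Let $D_j$ be the part of this double integral over $(I_j\cup I_{j+1})^2$. Bounded distortion gives $\sum D_j\le CD(n\circ T^{-1})$. A pair of non-neighbouring arcs contributes at most $C$ times the mean of $|n(u)-n(v)|^2$ over the pair. Insert an independent uniform point in each intermediate arc and apply Cauchy–Schwarz. This bounds the mean by $CJ\sum D_j$. Summing over pairs, $D(n)\le CJ^3D(n\circ T^{-1})$. That is,

$$\mathcal K\le(1-4\gamma)D,\qquad\gamma=cJ^{-3}.\tag{A.5}$$

**The circular ensemble.** Take independent rotation invariant Verblunsky coefficients with $|\alpha_j|^2\sim\mathrm{Beta}(1,\lambda(j+1))$, $j\ge0$. Let $\varphi_j$ be the monic orthogonal polynomials and $\varphi_j^*$ their reversals. We use two known results.

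- With $\xi$ independent and uniform, $\prod_j(1-ze^{-iu_j})$ under $\mathbf P_\circ$ has the law of $\varphi_{N-1}^*-e^{i\xi}z\varphi_{N-1}$ [23].
- For $|z|<1$, $\log\varphi_j^*(z)$ is an $L^2$-bounded martingale. Its limit is $\sum_{k\ge1}\mathcal N_kz^k/\sqrt{\lambda k}$, with independent standard complex Gaussians $\mathcal N_k$ [24, section 3].

Now $n(u)=-\frac1\pi\sum_j\mathrm{Im}\log(1-e^{i(u-u_j)})$, and $|z\varphi_{N-1}/\varphi^*_{N-1}|\le1$ in the disc. Hence

$$n=g+b,\qquad|b|\le\tfrac12,\qquad g=-\tfrac1\pi\,\mathrm{Im}\log\varphi_{N-1}^* .$$

The function $g$ is a conditional expectation of a Gaussian field $\mathcal G$. The coordinates of $\mathcal G$ in any $D$-orthonormal basis are independent, with variance $1/(2\lambda)$.

The average of $\mathcal G$ over an arc $I$ has variance $O(1+|\log|I||)$. Apply Jensen's inequality to the averages of $g$ over $N$ equal arcs, and use the monotonicity of $n+Nu/2\pi$. This gives

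$$\mathbf P_\circ(\|n\|_\infty>s)\le CNe^{-cs^2/J}.\tag{A.6}$$

The same variance bound shows that $B(\mathcal G)$ has mean $O(J^3)$. So the eigenvalues $\beta_i$ of $B$ relative to $D$ satisfy $\sum\beta_i\le CJ^3$.

For $n_1\in H^{1/2}$ of mean zero, (A.4) and (A.5) give

$$\mathcal K(n)\le(1-4\gamma)D(n_1)+2\sqrt{CJ^3D(n_1)B(n-n_1)}+B(n-n_1),$$

and therefore

$$\mathcal K(n)\le(1-3\gamma)D(n_1)+C_2J^6B(g-n_1)+CJ^8 .$$

Take for $n_1$ the projection of $g$ on the eigenvectors with $C_2J^6\beta_i>1-3\gamma$. If $g_i$ are the coordinates of $g$ in the eigenbasis, then

$$\mathcal K(n)\le\sum_i\tau_ig_i^2+CJ^8,\qquad\tau_i=\min(1-3\gamma,\ C_2J^6\beta_i).$$

By conditional Jensen,

$$\big\langle e^{(1+2\gamma)\lambda\mathcal K(n)}\big\rangle_\circ\le e^{CJ^8}\prod_i\big(1-(1+2\gamma)\tau_i\big)^{-1/2}\le e^{CJ^{12}}.$$

By (A.6), the $L^{C/\gamma}$ norm of $e^{(1-\lambda)\mathcal L}$ is at most $e^{CJ^6}$. Hölder's inequality then gives

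$$\big\langle e^{(1+\gamma)Y}\big\rangle_\circ\le e^{CJ^{12}}.\tag{A.7}$$

**Conclusion.** The upper bound in (2) follows from (A.2) and (A.7).

Under $\mathbf P_\circ$ the mean number of $x_i$ outside the support is $O(N^{-2})$. So with probability at least $1/2$ we have $Y'=0$ and $\|n\|_\infty\le CJ$. On this event $Y\ge-CJ^4$ by (A.4), which gives the lower bound.

Inequality (3) now follows from (A.2), (A.7) and the bound on $Y'$. Finally, Hölder's inequality gives $\mathbf P_U(\mathcal A)\le e^{CJ^{12}}\mathbf P_\circ(\mathcal A)^{\gamma/(1+\gamma)}$ for every event $\mathcal A$. With (A.6) this is (4). ∎

## Appendix B

We prove Lemma 2. Write $X=z^2$ and $U_t(z)=v_t(X)$, and let dots denote $t$-derivatives. We look for

$$y=z\,r(X)\,\Delta,\qquad\Delta=\sqrt{(X-a)(X-b)},$$

where $r$ is the polynomial part of $2v_t'/\Delta$. The condition $G\sim1/z$ reads

$$\oint\frac{2v_t'}{\Delta}\,dX=0,\qquad\oint\frac{2Xv_t'}{\Delta}\,dX=2 .$$

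At $t=0$ it holds with $a=0$, $b=4$ and $r=h/X$. The Jacobian in $(a,b)$ is

$$\frac12\begin{pmatrix}r(a)&r(b)\\a\,r(a)&b\,r(b)\end{pmatrix},$$

which is invertible there. So $a,b,r$ are analytic near $t=0$. At $t=0$ we have $2\dot v'/\Delta=p/X+O(X^{-3})$, and therefore

$$\dot a(0)=-2p(0)/h_2,\qquad\dot b(0)=0 .$$

For small $t<0$ we have $a>0$ and $r>0$ on $[0,\infty)$. The density $\frac1{2\pi}|x|\,r|\Delta|$ is then positive inside the two cuts. Off the cuts $\zeta'=y$, so $\zeta$ is positive outside them. In the gap it equals $\int_{|x|}^{\sqrt a}\xi\,r|\Delta|\,d\xi$. By evenness the constant in $\zeta$ is the same on both cuts. Thus this measure is $\mu_t$, and part 1 follows.

For part 2, $\mu_t(f)=-\frac12\oint fy\,dz$ is analytic in $t$. We have $\dot y=z\,k(X)/\Delta$ with

$$k=\dot r\Delta^2-\tfrac12r\big(\dot a(X-b)+\dot b(X-a)\big).$$

At $t=0$, $k(4)=0$, so $\dot y$ is a polynomial times $\sqrt{z^2-4}$. Its polynomial part is $U[p]'$, so $\dot y=p\sqrt{z^2-4}$. This gives the derivative $\sigma(fp)$, and also $k(0)=-4p(0)$.

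Next,

$$\ddot y=\frac z\Delta\Big[\dot k+\frac{\dot a\,k}{2(X-a)}+\frac{\dot b\,k}{2(X-b)}\Big]=-2\ddot G=O(z^{-3}).$$

The bracket is thus a rational function vanishing at infinity, and it equals the sum of its principal parts. At $t=0$ this yields

$$\ddot y=\frac{4p(0)^2}{h_2\,z^2\sqrt{z^2-4}}=\frac{p(0)^2}{h_2}\,\frac d{dz}\frac{\sqrt{z^2-4}}z .$$

Integrate by parts and use $W'=-p\sqrt{z^2-4}+O(z^{-3})$. We get $\partial_t^2\mu_t(W)=2\kappa$ at $t=0$. Since $\Phi'=t-\mu_t(W)$, $\mu_0(W)=0$ and $\sigma(Wp)=1$, part 2 follows.

For parts 3 and 4, choose the polynomial $q_t(X)$ so that $q_t\Delta$ has polynomial part $-W+$const. Put

$$\psi_t(x)=\frac{q_t(x^2)}{x\,r(x^2)}=\frac{c_t}x+\chi_t(x).$$

Here $c_t$ and $\chi_t$ are analytic in $t$. The function $\chi_t$ is rational, vanishes at infinity, and has no poles near the real line. The product $\psi_ty=q_t\Delta$ is analytic off the cuts, so the contour in (7) can be moved to infinity. Hence $\Xi\psi_t=W+$const for $x\neq0$.

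Apply (5) to $\psi_t$ times a smooth cutoff which vanishes for $|x|\le\sqrt a/4$ and equals one for $|x|\ge\sqrt a/2$. The cutoff changes no term unless some eigenvalue has $|x|<\sqrt a/2$. By (3) and part 1, this event has probability at most $\exp(C\log^{12}N-cNd^{3/2})$. All terms have polynomially bounded moments, so the event is negligible for $d\ge N^{-3/5}$.

Outside this event $A(1/x)=-\nu(1/x)^2$, and

$$|\nu(1/x)|\le Ca^{-1/2}\|\nu\|,\qquad|\nu(1/x^2)|\le Ca^{-1}\|\nu\| .$$

The terms with $\chi_t$ contribute $\tilde O(1)$ by (8). Therefore

$$R_N'=-(1-\lambda)N\mu_t(\psi_t')+\tilde O(1/d).$$

As in (18), comparison with (2) gives $S'(t)=-\mu_t(\psi_t')$. This proves part 4.

Finally, $\mu_t(x^{-2})=-G'(0)=-v_t'(0)-\frac12r(0)\sqrt{ab}$, and $\mu_t(\chi_t')$ is analytic in $t$. So $S'(-d)$ is an analytic function of $\sqrt d$.

It remains to find its value at $0$. Since $\rho\le Cx^2$, dominated convergence gives $S'(0-)=-\mu_0(\psi_0')$, where $\psi_0=q/h$. For small $t>0$, (18) gives $S'(t)=-\sigma(q'-qh_t'/h_t)$. The integrand is bounded, because $q$ and $h_t'$ are odd and $h_t\ge cx^2$. So $S'(0+)$ has the same value, and part 3 follows. ∎

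## Appendix C

We give models to which Theorems 2, 3 and 4 all apply. Take $K=1$ and

$$p=\frac2{\sqrt3}(1-x^2),\qquad W=\frac{x^4-6x^2}{2\sqrt3}+\text{const},\qquad h=\frac12\Big(x^2+\frac{x^{2m}}{C_m}\Big),$$

with $m$ fixed and large. The moments $1,2,5$ of $\sigma$ give $\sigma(p)=0$ and $\sigma(pW)=1$, which is the required normalization.

The constant $w$ is at most the oscillation of $W$ on $[-2,2]$, which does not depend on $m$. Since $4^m/C_m\to\infty$, (12) holds for large $m$.

Put $t=\sqrt3\,s/4$. Then $h_t=\frac12(g_s+x^{2m}/C_m)$, where $g_s=x^2+s(1-x^2)$. The set $\mathcal C$ corresponds to $0\le s\le s_m$, and $s_m\to4/3$.

Let $a_s$ and $b_m$ be the densities of $g_s\sigma/2$ and $x^{2m}\sigma/2C_m$, and let $\phi(v)=-v\log v$. On $(-2,2)$ we have $b_m\to0$ pointwise. Also

$$|\phi(a_s+b_m)-\phi(b_m)|\le C(1+\log_+b_m),$$

and the right side is bounded in $L^2$. Hence the differences of $S$ between $s=0$, $1$ and $s_m$ converge to half the differences of $S(g_s\sigma)$ between $s=0$, $1$ and $4/3$.

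At these points $g_s$ equals $x^2$, $1$ and $(4-x^2)/3$. Put $x=2\cos\theta$ and use the Fourier series of $\log|2\sin\theta|$ and $\log|2\cos\theta|$. This gives

$$S(g_s\sigma)-\log2\pi=-\tfrac34,\quad-\tfrac12,\quad\log3-\tfrac74\qquad\text{for }s=0,\ 1,\ \tfrac43 .$$

Since $1<\log3<5/4$, for large $m$

$$S(0)<S(t_+)<S(\sqrt3/4).$$

So the entropy has an interior maximum, and (E) holds with $h_2=1/2$.

Finally $\sigma(x^2p)=-2/\sqrt3\ne0$. For these fixed $V$ and $W$, the variance of $\mathrm{tr}M^2$ is therefore asymptotic to a positive multiple of $N$, $N^2$ and $N^{1/2}$ in the orthogonal, unitary and symplectic classes respectively.
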